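\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{cor}{Corollary}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\hth}{\widehat{\theta}}
\DeclareMathOperator{\Var}{Var}

\title{Sharp Entrywise Error Bounds for\\ Randomly Aggregated Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An unknown vector $\theta\in\RR^D$ is observed through
$$y=X\theta+\omega,$$
where $X\in\RR^{N\times D}$ is Gaussian and $\omega$ is Gaussian noise of variance $\sigma^2$. The RAWLS estimator of Lindenbaum and Steinerberger averages least squares solutions over subsets of $n$ equations. How large is its error in a single coordinate? Their theorem bounds the expected noise error in $\ell^2$. We determine this expectation in every norm, up to a factor $1-\Theta(1/\min(N,D))$, for every family of subsets that uses the equations roughly evenly. We also show that the total error is close to a Gaussian vector with explicit variance. We then find the sharp threshold for the RAWLS peeling algorithm. When all subsets are averaged, $n\asymp N$, $n\le 0.9D$ and $k=o(D)$, exact recovery of a $k$-sparse $\theta\in\{-1,0,1\}^D$ sets in at
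$$N-\frac{n^2}{D}=2\left[\Big(1-\frac nD\Big)^2k+\sigma^2\right]\log D.$$
\end{abstract}

\section{Introduction}

Support recovery asks for the positions of the nonzero entries of a sparse vector, given few noisy linear measurements. We consider the model $y=X\theta+\omega$, where $X\in\RR^{N\times D}$ has independent $\mathcal N(0,1)$ entries and $\omega\sim\mathcal N(0,\sigma^2I_N)$, $\sigma>0$, is independent of $X$. For a vector with $k$ sufficiently large nonzero entries, the usual benchmark is $N=2k\log(D-k)$. This is the threshold for the LASSO \cite{wainwright}, and it is sufficient for Orthogonal Matching Pursuit (OMP) \cite{fr}.

Lindenbaum and Steinerberger \cite{rawls} introduced a different method, RAWLS. For a set $A$ of $n$ equations, let $\hth_A$ be the solution of $X_Ax=y_A$ of smallest $\ell^2$ norm, and let $\pi_A$ be the orthogonal projection onto the row space of $X_A$. Given sets $A_1,\dots,A_m$, put
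$$\hth=\frac1m\sum_{i=1}^m\hth_{A_i},\qquad \Pi=\frac1m\sum_{i=1}^m\pi_{A_i}.$$
Their main theorem, for $\sigma=1$, $n<0.9D$ and in the limit of many random subsets, is
\begin{equation}\label{eq:old}
\EE\,\|\hth-\Pi\theta\|_2\lesssim\frac{n}{\sqrt N\sqrt{D-2}}+\frac nD.
\end{equation}
They recover the support by repeatedly peeling off the largest entry of $\hth$. The bound \eqref{eq:old} does not reach this application, because it controls neither single entries nor the difference $\Pi\theta-(n/D)\theta$. Estimates in $\ell^\infty$ and a guarantee for peeling are both posed as open problems in \cite{rawls}.

The $\ell^2$ error is by now well understood when $n$, $N$ and $D$ grow proportionally. A single projection is treated in \cite{rls}. Limiting risks of ensembles, for much more general designs, are computed in \cite{pdk,dpk,wusun,koriyama}, following LeJeune, Javadi and Baraniuk \cite{ljb}. Patil and Du \cite{pd} show that fixed linear functionals of an ensemble agree asymptotically with those of ridge regression. The closest result beyond $\ell^2$ that we know of is due to Han and Xu \cite{hanxu}. For a single least squares solution with general covariance, $N\asymp D$ and $\|\theta\|_2\le1$, they approximate Lipschitz statistics by those of a Gaussian model, to accuracy $\varepsilon$ with failure probability $CD\exp(-D\varepsilon^4/C)$. They deduce formulas for the $\ell^q$ risks with $q<\infty$. The $\ell^\infty$ error is of order $\sqrt{\log D/D}$ in that setting, which is below the resolution of this bound. Ranking variables by a single least squares solution was proposed by Wang and Leng \cite{holp}.

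In this paper we replace \eqref{eq:old} by a two-sided estimate that holds in every norm and for finitely many subsets, with no assumption that $n$, $N$ and $D$ are comparable. We also describe the total error precisely enough to find its largest entry, with the right constant. The accompanying probability bounds are strong enough to follow the peeling algorithm through all of its rounds and to locate its phase transition.

Section \ref{sec:main} states the main result and Section \ref{sec:support} applies it to support recovery. The proofs are in Sections \ref{sec:proof1} and \ref{sec:proof2}.

\section{The Idea and the Main Result}\label{sec:main}

\subsection{The Idea.}
The argument in \cite{rawls} treats the rows of $X_A$ as nearly orthogonal, and the term $n/D$ is the price of that approximation. We use an exact symmetry instead. Rotating all rows of $X$ about the axis $\theta$ leaves $y$ unchanged and rotates $\hth$. The part of the error orthogonal to $\theta$ therefore has a uniformly distributed direction. This observation is standard for Gaussian designs, see for example \cite{elkaroui}. The work lies in showing that the length of the error concentrates, even though the $m$ summands are strongly dependent and largely cancel.

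Fix subsets $A_1,\dots,A_m$ of $\{1,\dots,N\}$ of size $n$, where $1\le n\le D-2$. Repetitions are allowed, and random subsets are covered by conditioning on them. The \emph{complete family} lists every $n$-element subset once; it is the limit $m\to\infty$ of random sampling. The family enters our results through the number
$$V=\frac1{m^2}\sum_{i,j=1}^m\frac{|A_i\cap A_j|}{D-1-|A_i\cap A_j|}.$$
We also set
$$\rho=\frac nD,\qquad \nu=\min(N,D),\qquad
\tau^2=\frac{DV}{n^2}\Big((1-\rho)^2\|\theta\|_2^2+\sigma^2\Big).$$
For constants $\delta\in(0,1)$ and $K\ge1$, we use the hypothesis
\begin{equation}\label{H}\tag{H}
n\le(1-\delta)D,\qquad \max_{1\le a\le N}\frac{\#\{i:a\in A_i\}}m\le\frac{Kn}N,\qquad D\ge\max\Big(\frac{32}\delta,\log N\Big).
\end{equation}
The middle condition says that no equation is used more than $K$ times as often as the average. It holds for every family if $n\ge N/K$, and for the complete family with $K=1$. By Chernoff's bound, independent uniform subsets satisfy it with $K=2$ with probability at least $1-Ne^{-mn/(3N)}$. Below, $c$ and $C$ are positive constants that depend only on $\delta$ and $K$.

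\subsection{The Result.}

\begin{thm}\label{thm:main}
Let $\theta\in\RR^D$ be arbitrary, and write $\theta=\|\theta\|_2\,e$ with a unit vector $e$. Assume \eqref{H}.
\begin{enumerate}
\item[(a)] Let $u$ be uniform on the unit sphere of $\RR^D$. For every norm $\|\cdot\|_*$ on $\RR^D$,
$$1-\frac C\nu\ \le\ \frac{\EE\,\|\hth-\Pi\theta\|_*}{\sigma\sqrt V\ \EE\,\|u\|_*}\ \le\ 1-\frac c\nu.$$
The upper bound holds without \eqref{H}, for all $n\le D-2$ and with an absolute constant $c$.
\item[(b)] On an enlarged probability space there are a vector $Z\sim\mathcal N(0,I_D)$ and real random variables $\beta\ge-1$ and $\gamma$ such that
$$\frac Dn\,\hth=\theta+\tau\big((1+\beta)Z+\gamma e\big)$$
and, for all $0\le t\le\sqrt\nu$,
$$\PP\big(\sqrt\nu\,|\beta|+|\gamma|>t\big)\le C\exp(-ct^2).$$
\end{enumerate}
\end{thm}

We record some consequences. As usual, $o_P$ and $O_P$ denote orders of magnitude in probability.
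\begin{enumerate}
\item For independent uniform subsets, $\EE|A_i\cap A_j|=n^2/N$ when $i\ne j$. Part (a) and Jensen's inequality give
$$\EE\,\|\hth-\Pi\theta\|_2\le\frac{\sigma}{\sqrt{D-n-1}}\sqrt{\frac{n^2}N+\frac nm}.$$
For $m\ge N/n$ this is \eqref{eq:old} without the term $n/D$. Some condition on $m$ is needed: for $m=n=1$ and $N=D$ the error is of order $D^{-1/2}$. In $\ell^\infty$, the same bound holds with the right-hand side multiplied by $\sqrt{2\log(2D)/D}$.

\item Part (b) compares the estimator with $\theta$ itself. As $\nu\to\infty$, it gives
$$\Big\|\frac Dn\,\hth-\theta\Big\|_\infty=(1+o_P(1))\,\tau\sqrt{2\log D}.$$
This answers the question about $\ell^\infty$ in \cite[\S2.3]{rawls}.

\item Let $\phi(s)=s/(D-1-s)$, so that $0\le\phi''\le C/D^2$ on $[0,n]$. For the complete family the overlap is hypergeometric, with mean $n^2/N$ and variance at most $n^2/N$. Taylor's formula gives $V=(1+O(1/D))\,\phi(n^2/N)$, and hence
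\begin{equation}\label{eq:tau}
\tau^2=\big(1+O(1/D)\big)\,\frac{(1-n/D)^2\|\theta\|_2^2+\sigma^2}{N-n^2/D}.
\end{equation}
In the proportional limit this value can also be read off from the known $\ell^2$ risk \cite{pdk}. What Theorem \ref{thm:main} adds is the shape of the error and its concentration at finite size.

\item Every family has mean overlap at least $n^2/N$, so $V\ge\phi(n^2/N)$ by convexity. Thus no fixed family improves on the complete one by more than a factor $1+O(1/D)$ in $V$. For independent uniform subsets, $\EE V$ exceeds the value for the complete family by at most $\phi(n)/m$. They therefore attain \eqref{eq:tau} up to a factor $1+o_P(1)$ once $mn/N\to\infty$ and $D\to\infty$.

\item The fraction in \eqref{eq:tau} is smallest at the root $n\in(0,\nu)$ of
\begin{equation}\label{eq:best}
(D-n)(N-n)\|\theta\|_2^2=nD\sigma^2,
\end{equation}
provided $\theta\neq0$. More noise calls for smaller subsets.
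\end{enumerate}

\subsection{Open Problems.}
Our proofs depend on rotation invariance, and we do not know whether Theorem \ref{thm:main} has an equally precise version for the Bernoulli matrices tested in \cite{rawls}. Subsets chosen after looking at $X$ are not covered. In the next section the noise level is fixed, and it would be interesting to find the threshold for peeling when $\sigma^2$ is comparable to $k$.

\section{Sharp Thresholds for Support Recovery}\label{sec:support}

\subsection{The Idea.}
Let $\theta\in\{-1,0,1\}^D$ have support $S$ of known size $k\ge1$. We fix $\delta$ and $\sigma$ and consider a sequence of problems with
\begin{equation}\label{eq:regime}
N,D\to\infty,\qquad k=o(D),\qquad \delta N\le n\le(1-\delta)D.
\end{equation}
The families of subsets are arbitrary, since \eqref{H} eventually holds with $K=1/\delta$. The choice $n=0.6\min(N,D)$ recommended in \cite{rawls} is included whenever $N=O(D)$.

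By Theorem \ref{thm:main}, the rescaled estimator looks like $\theta+\tau Z$. To read off the whole support at once, the weakest entry on $S$ has to beat every entry off $S$.

\begin{cor}
Assume \eqref{eq:regime} and fix $\varepsilon>0$. Keep the signs of the $k$ entries of $\hth$ that are largest in absolute value, and set the others to zero. The probability of obtaining $\theta$ tends to $1$ if $\tau(\sqrt{2\log D}+\sqrt{2\log k})\le1-\varepsilon$, and to $0$ if this quantity is at least $1+\varepsilon$.
\end{cor}

\begin{proof}
We have $\min_{j\in S}\theta_jZ_j=-\sqrt{2\log k}+O_P(1)$ and $\max_{j\notin S}|Z_j|=\sqrt{2\log D}+O_P(1)$. By Theorem \ref{thm:main}(b),
$$\frac Dn\Big(\min_{j\in S}\theta_j\hth_j-\max_{j\notin S}|\hth_j|\Big)=1-(1+o_P(1))\,\tau\big(\sqrt{2\log D}+\sqrt{2\log k}\big).$$
The procedure succeeds if this is positive and fails if it is negative.
\end{proof}

For peeling it should be enough that a typical entry on $S$ beats the entries off $S$, which would remove the term $\sqrt{2\log k}$. This needs proof, because each round reuses the data that determined the earlier rounds.

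\subsection{The Peeling Algorithm.}
We use the algorithm of \cite[\S3.2]{rawls}, with the update written as in \cite{rls}. The same family of subsets is used in every round, which is automatic for the complete family.
\begin{enumerate}
\item Compute $\hth$ from the current matrix and right-hand side.
\item Select the index $j$ with the largest $|\hth_j|$ (the smallest such index in case of a tie), and record $v_j=\operatorname{sign}\hth_j$.
\item Subtract $v_j$ times the $j$-th column from $y$, and delete that column.
\item Repeat until $k$ indices are selected. Output $v$, with zeros elsewhere.
\end{enumerate}

\subsection{The Threshold.}

\begin{thm}\label{thm:peel}
Assume \eqref{eq:regime} and fix $\varepsilon>0$.
\begin{enumerate}
\item[(a)] If $\tau\sqrt{2\log D}\le1-\varepsilon$, then peeling outputs $\theta$ with probability tending to $1$.
\item[(b)] If $\tau\sqrt{2\log D}\ge1+\varepsilon$, then peeling selects an index outside $S$ with probability tending to $1$.
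\end{enumerate}
\end{thm}

For the complete family, or for $m\to\infty$ random subsets, \eqref{eq:tau} turns this into the formula in the abstract. When $k\to\infty$, the largest recoverable sparsity is asymptotic to
$$\frac{1-n^2/(ND)}{(1-n/D)^2}\cdot\frac N{2\log D}.$$
The second factor is the LASSO threshold, and the first factor is at least $1/(1-n/D)$. For $N=D$ and $n=0.6D$ the gain is a factor $4$. For $N=o(D)$ it disappears.

Two qualifications are needed. If $N\le(1-\delta)D$ and $k\to\infty$, then \eqref{eq:best} gives $n\sim N$, so at fixed noise the asymptotic gain comes from the minimum norm solution and not from subsampling. Also, the threshold belongs to this algorithm; other methods need fewer measurements in many regimes \cite{nt}.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof1}

\subsection{Setup.}
From now on $\|\cdot\|$ is the Euclidean norm or the operator norm, and $[Y]_q=(\EE|Y|^q)^{1/q}$. Write $\omega=\sigma z$, $G_A=X_AX_A^T$ and $X_A^+=X_A^TG_A^{-1}$. Define $B\in\RR^{D\times N}$ by $Bx=\frac1m\sum_iX_{A_i}^+x_{A_i}$. Then
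$$\hth=By,\qquad \Pi=BX,\qquad \hth-\Pi\theta=\sigma Bz.$$
We use three standard tools. The first is
\begin{equation}\label{eq:max}
\Big[\max_{i\le J}|Y_i|\Big]_q\le J^{1/q}\max_{i\le J}\,[Y_i]_q.
\end{equation}
The second is that the unit sphere of $\RR^a$ contains a net of at most $9^a$ points $w$ such that $\|H\|\le2\max_w|w^THw|$ for all symmetric matrices $H$. The third is the Maurey--Pisier inequality \cite{pisier}: for a standard Gaussian vector $g$, an integrable locally Lipschitz function $F$ and $q\ge2$,
\begin{equation}\label{eq:mp}
[F(g)-\EE F(g)]_q\le\frac\pi2\sqrt q\,\big[\|\nabla F(g)\|\big]_q.
\end{equation}

\subsection{One and Two Projections.}

\begin{lemma}\label{lem:gram}
Let $Y$ be an $a\times d$ standard Gaussian matrix with $a\le(1-\delta)d$ and $d\ge32/\delta$. Then $[\|(YY^T)^{-1}\|]_q\le C/d$ for $1\le q\le\lfloor\delta d/4\rfloor$.
\end{lemma}

\begin{proof}
It suffices to take $q=\lfloor\delta d/4\rfloor$. For a unit vector $w$, the variable $w^T(YY^T)^{-1}w$ has the law of $1/\chi^2_{d-a+1}$. Its $q$-th moment is $\prod_{i=1}^q(d-a+1-2i)^{-1}\le(2/(\delta d))^q$. Apply \eqref{eq:max} on a net, and note that $9^{a/q}\le C$.
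\end{proof}

The next computation is the counterpart, for underdetermined systems, of the pairwise formulas in \cite[\S3]{ljb}.

\begin{lemma}\label{lem:pair}
Let $|A|=|A'|=n\le D-2$ and $s=|A\cap A'|$. Then
$$\EE\langle X_A^+z_A,X_{A'}^+z_{A'}\rangle=\frac s{D-1-s},\qquad
\EE\langle\pi_A\theta-\rho\theta,\pi_{A'}\theta-\rho\theta\rangle=\frac{s(1-\rho)^2\|\theta\|^2}{D-s}.$$
\end{lemma}

\begin{proof}
The inverse chi-square law above gives $\EE\|X_J^+z_J\|^2=\EE\operatorname{tr}G_J^{-1}=|J|/(D-1-|J|)$ for $|J|\le D-2$. In particular all second moments are finite.

Take $J=A\cap A'$ and condition on $(X_J,z_J)$. The quantities attached to $A$ and to $A'$ become independent. Their conditional laws are invariant under all orthogonal maps that fix the row space of $X_J$ pointwise. Since $\pi_JX_A^+z_A=X_J^+z_J$, the conditional mean of $X_A^+z_A$ is $X_J^+z_J$. The same holds for $A'$, and the first identity follows.

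Likewise, $I-\pi_A$ projects onto a uniformly distributed subspace of dimension $D-n$ of the kernel of $X_J$. Its conditional mean is $\frac{D-n}{D-s}(I-\pi_J)$, so
$$\EE\langle(I-\pi_A)\theta,(I-\pi_{A'})\theta\rangle=\Big(\frac{D-n}{D-s}\Big)^2\,\frac{D-s}D\,\|\theta\|^2=\frac{D(1-\rho)^2\|\theta\|^2}{D-s}.$$
Both vectors have mean $(1-\rho)\theta$. Subtracting $(1-\rho)^2\|\theta\|^2$ gives the second identity.
\end{proof}

We sum over pairs. The vectors $Bz$ and $\Pi\theta-\rho\theta$ are uncorrelated, and the ratio of $s/(D-s)$ to $s/(D-1-s)$ lies between $1-1/(D-n)$ and $1$ for $1\le s\le n$. Hence
\begin{equation}\label{eq:second}
\EE\|Bz\|^2=V,\qquad \Big(1-\frac1{D-n}\Big)D\tau^2\le\EE\|\rho^{-1}\hth-\theta\|^2\le D\tau^2.
\end{equation}
Let $p_a$ be the fraction of the sets that contain $a$. Then $\sum_ap_a=n$, and the mean overlap is $\sum_ap_a^2$. Under \eqref{H} it lies between $n^2/N$ and $Kn^2/N$. With $\kappa^2=\|\theta\|^2+\sigma^2$ we obtain
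\begin{equation}\label{eq:sizes}
V\asymp\frac{n^2}{ND},\qquad \tau\asymp\frac\kappa{\sqrt N}.
\end{equation}

\subsection{Many Projections.}
Split the error into its components along $e$ and orthogonal to $e$:
\begin{equation}\label{eq:split}
\rho^{-1}\hth-\theta=\Gamma e+Ru',\qquad R\ge0,\quad u'\perp e,\quad \|u'\|=1.
\end{equation}
For an orthogonal matrix $O$, replacing $X$ by $XO^T$ preserves the law of $(X,z)$ and replaces $B$ by $OB$. If $Oe=e$, it also leaves $y$ unchanged. So $Bz$ has a rotation invariant law, and $u'$ is uniform on the unit sphere of $e^\perp$ and independent of $(\Gamma,R)$.

\begin{lemma}\label{lem:conc}
Assume \eqref{H}, and let $2\le q\le\max(4,\delta\nu/16)$. Then
$$[\Gamma]_q\le C\tau\sqrt q,\qquad \Big[\frac R{\tau\sqrt D}-1\Big]_q\le C\sqrt{\frac q\nu},\qquad \Var\|Bz\|\le\frac{CV}\nu.$$
Moreover, $[w^T\Pi w-\rho]_q\le C\rho\sqrt{q/N}$ for every unit vector $w$.
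\end{lemma}

\begin{proof}
Put $p=Kn/N$, $h_i=\|G_{A_i}^{-1}\|=\|X_{A_i}^+\|^2$, and define $M\ge0$ by
$$M^2=p\,\max_{a\le N}\frac1m\sum_{i:\,a\in A_i}h_i^2.$$
Let $q_0=\lfloor\delta D/4\rfloor$, so that $q_0\ge2q$. By \eqref{eq:max}, Minkowski's inequality and Lemma \ref{lem:gram}, we have $[M^2]_{q_0/2}\le CN^{2/q_0}p^2/D^2$. Since $\log N\le D$, this gives
\begin{equation}\label{eq:M}
[M]_{2q}\le C\rho/N.
\end{equation}
As $q\le4\nu$, the usual Gaussian moment bounds give
\begin{equation}\label{eq:gauss}
[\|X\|]_{2q}\le C\sqrt{N+D},\qquad [\|y\|]_{2q}\le C\kappa\sqrt N,\qquad [\|Xw\|]_{2q}\le C\sqrt N.
\end{equation}

The effect of averaging is captured by one inequality. For $x,x'\in\RR^N$,
\begin{equation}\label{eq:cs}
\frac1m\sum_ih_i\|x_{A_i}\|\|x'_{A_i}\|\le\Big(\frac1m\sum_i\|x_{A_i}\|^2\Big)^{1/2}\Big(\frac1m\sum_ih_i^2\|x'_{A_i}\|^2\Big)^{1/2}\le M\|x\|\|x'\|,
\end{equation}
where the last step follows by collecting the coefficients of $x_a^2$ and $(x_a')^2$. Since $\langle w,X_A^+x_A\rangle=\langle(Xw)_A,G_A^{-1}x_A\rangle$, it implies
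\begin{equation}\label{eq:B}
\|B^Tw\|\le M\|Xw\|,\qquad \|B\|\le M\|X\|.
\end{equation}

Now differentiate in a direction $(\dot X,\dot z)$ with $\|\dot X\|_F^2+\|\dot z\|^2=1$. Then $\dot y=\dot X\theta+\sigma\dot z$ has norm at most $\kappa$. The derivatives of $X_A^+$ and of $w^T\pi_Aw$ are, respectively,
$$(I-\pi_A)\dot X_A^TG_A^{-1}-X_A^+\dot X_AX_A^+\qquad\text{and}\qquad 2\big\langle G_A^{-1}X_Aw,\ \dot X_A(I-\pi_A)w\big\rangle.$$
For $A=A_i$ they are bounded by $2h_i\|\dot X_A\|_F$ and $2h_i\|\dot X_A\|_F\|X_Aw\|$. Apply \eqref{eq:cs}, with $x$ the vector of row norms of $\dot X$, together with \eqref{eq:B}. For the derivative $\mathrm d$ with respect to $(X,z)$ we obtain
\begin{equation}\label{eq:grad}
\|\mathrm d\hth\|\le M\big(\kappa\|X\|+2\|y\|\big),\qquad \|\mathrm d(w^T\Pi w)\|\le2M\|Xw\|.
\end{equation}
These functions are singular where some $G_{A_i}$ is singular. To apply \eqref{eq:mp}, first replace $G_A$ by $G_A+\epsilon I$ in $X_A^+$ and in $\pi_A=X_A^+X_A$. The resulting functions are smooth, and \eqref{eq:grad} holds for them with the same $M$. Then let $\epsilon\to0$, using dominated convergence.

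The variable $R$ is a $1$-Lipschitz function of $\rho^{-1}\hth$. Combining \eqref{eq:mp} with \eqref{eq:sizes}, \eqref{eq:M}, \eqref{eq:gauss} and \eqref{eq:grad} gives
\begin{equation}\label{eq:R}
[R-\EE R]_q\le C\sqrt q\,\frac{\kappa\sqrt{N+D}}N\le C\tau\sqrt D\sqrt{\frac q\nu}.
\end{equation}
The same argument with $\theta=0$ and $\sigma=1$ gives $\Var\|Bz\|\le C\rho^2(N+D)/N^2\le CV/\nu$. Since $\EE\Pi=\rho I$, the second bound in \eqref{eq:grad} gives the claim about $w^T\Pi w$.

Next, $\rho\Gamma=\|\theta\|(e^T\Pi e-\rho)+\sigma\langle B^Te,z\rangle$. Given $X$, the inner product is a centered Gaussian with standard deviation at most $M\|Xe\|$. Hence $[\Gamma]_q\le C\kappa\sqrt{q/N}\le C\tau\sqrt q$.

Finally, this bound and \eqref{eq:second} give $\EE R^2=\tau^2(D+O(1))$. Because $|\EE R-(\EE R^2)^{1/2}|\le(\Var R)^{1/2}$, we may replace $\EE R$ by $\tau\sqrt D$ in \eqref{eq:R}.
\end{proof}

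\subsection{Conclusion.}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(a) By rotation invariance, $\EE\|Bz\|_*=\EE\|Bz\|\cdot\EE\|u\|_*$. The ratio in the statement is therefore $\EE\|Bz\|/\sqrt V$. Its square is $1-\Var\|Bz\|/V$, so Lemma \ref{lem:conc} gives the lower bound.

For the upper bound, the singular value decomposition of $B$ shows that $\|Bz\|$ has the law of $\|g\|\,Y$, where $g\sim\mathcal N(0,I_\nu)$ is independent of $X$ and $Y\ge0$ is a function of $X$ and $g/\|g\|$. The two factors are independent. Thus $V=\nu\,\EE Y^2$, and the ratio is at most $\EE\|g\|/\sqrt\nu\le1-c/\nu$.

(b) Let $\xi\sim\mathcal N(0,1)$ and $\chi\sim\chi_{D-1}$ be independent of each other and of the data. Then $Z=\xi e+\chi u'$ is a standard Gaussian vector. By \eqref{eq:split}, the stated identity holds with
$$1+\beta=\frac R{\tau\chi},\qquad \gamma=\frac\Gamma\tau-(1+\beta)\xi.$$
Each of the four variables
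$$\Gamma/\tau,\qquad \xi,\qquad \sqrt\nu\,\Big(\frac R{\tau\sqrt D}-1\Big),\qquad \sqrt\nu\,\Big(\frac\chi{\sqrt D}-1\Big)$$
satisfies $[\,\cdot\,]_q\le C\sqrt q$ in the range of Lemma \ref{lem:conc}. For $t\le\sqrt\nu$, apply Markov's inequality with $q$ a small multiple of $t^2$; if this $q$ is below $2$, the claim is trivial after enlarging $C$. With probability at least $1-C\exp(-ct^2)$, all four variables are at most $t/10$ in absolute value. On that event, $\sqrt\nu|\beta|\le t/4$ and $|\gamma|\le t/4$.
\end{proof}

\section{Proof of Theorem \ref{thm:peel}}\label{sec:proof2}

\subsection{Setup.}
We assume \eqref{eq:regime} and take $D$ large. Constants may now also depend on $\sigma$. By \eqref{eq:sizes}, we have $n\asymp\nu\asymp N$ and $\tau^2\asymp k/n$. Put
$$\Lambda=\tau\sqrt{2\log D},\qquad L=\exp\big(\sqrt{\log D}\big).$$
The number $L$ grows faster than every power of $\log D$ and more slowly than every power of $D$. Restrictions such as $\theta_T$ are padded with zeros when necessary.

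A \emph{state} is a vector $v\in\{-1,0,1\}^D$ with support $T\subset S$. Let $b_A^v$ be the vector of smallest norm that vanishes on $T$ and solves $X_Ab=y_A-X_Av$. The estimate that the algorithm computes in state $v$ is $b^v=\frac1m\sum_ib^v_{A_i}$. In particular, $b^0=\hth$.

For $U\subset S$, the \emph{$U$-run} is the peeling algorithm restricted to selecting indices in $S\setminus U$. It has $k-|U|$ rounds, and it records the signs it sees, right or wrong. The actual algorithm agrees with the $\emptyset$-run until it first selects an index outside $S$.

Restricting a greedy algorithm to the true support is the device of Tropp and Gilbert \cite{tg} for OMP. Fletcher and Rangan \cite{fr} reached the constant $2$ by using the correlation between rounds, and we follow both ideas. In our case the restricted run also depends on the columns outside $S$, so we use symmetry in place of independence. Let
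$$H_U=\{x\in\RR^D:\ x_j=0\text{ for }j\in S\setminus U,\ \langle x,\theta\rangle=0\}.$$

\begin{lemma}\label{lem:sym}
Let $v^0,v^1,\dots$ be the states of the $U$-run, and fix $t,t'$. Let $f$ be the projection onto $H_U$ of $b^{v^t}$, or of $b^{v^t}-b^{v^{t'}}$. Then the law of $f$ is invariant under all orthogonal maps of $H_U$.
\end{lemma}

\begin{proof}
Let $O$ be orthogonal and equal to the identity on $H_U^\perp$. It fixes $\theta$ and every coordinate vector indexed by $S\setminus U$. Replacing $X$ by $XO^T$ preserves the law of the data and leaves $y$ unchanged. For every state $v$ supported in $S\setminus U$, it replaces $b^v$ by $Ob^v$. The entries of $b^v$ on $S\setminus U$ do not change, so the $U$-run does not change, and $f$ becomes $Of$.
\end{proof}

If $u$ is uniform on the unit sphere of $\RR^d$, comparison with Gaussian moments gives
\begin{equation}\label{eq:mgf}
\EE\exp\langle x,u\rangle\le\exp\big(\|x\|^2/(2d)\big).
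\end{equation}
For $U=\emptyset$ we have $H_U=\RR^{S^c}$, so each vector $f$ in Lemma \ref{lem:sym} satisfies
\begin{equation}\label{eq:cap}
\PP\Big(\|f\|_\infty>\frac{s\|f\|}{\sqrt{D-k}}\Big)\le2D\exp(-s^2/2)\qquad(s>0).
\end{equation}

\subsection{Fixing Coordinates in One Projection.}
Fix a set $A$ of $n$ equations. Write $P=\pi_A$, $Q=I-P$, $E=P-\rho I$ and $b_A=b_A^0$. Double subscripts denote submatrices. Let $W=\|(Q_{SS})^{-1}\|$. For $T\subset S$ we have
\begin{equation}\label{eq:minors}
\|(Q_{TT})^{-1}\|\le W,\qquad \|P_{S^cT}\|^2\le\|P_{TT}\|\le\rho+\|E_{TT}\|.
\end{equation}

\begin{lemma}\label{lem:fix}
For every state $v$ with support $T$,
\begin{equation}\label{eq:fix}
(b_A^v-b_A)_{T^c}=-P_{T^cT}(Q_{TT})^{-1}(v-b_A)_T.
\end{equation}
Moreover, $[W]_4\le C$ and $[\|b_A\|_\infty]_4\le C\sqrt{\log D}$. If $1\le r=o(n)$ and $\mathcal T$ is a collection of at most $\exp(r)$ sets of size at most $r$, then
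$$\Big[\max_{T\in\mathcal T}\|E_{TT}\|\Big]_4\le C\rho\sqrt{r/n}.$$
\end{lemma}

\begin{proof}
The matrix $Q$ has the law of $Y(Y^TY)^{-1}Y^T$, where $Y$ is a $D\times(D-n)$ Gaussian matrix. In this representation $W\le\|Y\|^2\|(Y_SY_S^T)^{-1}\|$. Since $k\le(D-n)/2$ and $D-n\ge\delta D$, Lemma \ref{lem:gram} gives $[W]_4\le C$.

The solutions of $X_Ax=y_A$ are the vectors $b_A+x'$ with $x'$ in the range of $Q$, and $b_A$ is orthogonal to that range. The vector $b_A^v+v$ is the shortest solution that agrees with $v$ on $T$. It therefore equals $b_A+Q_{\cdot\,T}(Q_{TT})^{-1}(v-b_A)_T$. Restricting to $T^c$ gives \eqref{eq:fix}.

For the remaining bounds, apply Lemma \ref{lem:conc} to the $n$ equations in $A$, with $m=1$. By \eqref{eq:split}, $\|b_A\|_\infty\le\rho(1+|\Gamma|+R\|u'\|_\infty)$, and \eqref{eq:mgf} gives $[\|u'\|_\infty]_4\le C\sqrt{\log D/D}$. Hence
$$[\|b_A\|_\infty]_4\le C\rho\big(1+\sqrt{k\log D/n}\big)\le C\sqrt{\log D},$$
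because $\rho\sqrt{k/n}=\sqrt{nk}/D\le1$. The same lemma gives $[w^TEw]_{4r}\le C\rho\sqrt{r/n}$ for unit vectors $w$. Take a net for each $T\in\mathcal T$, and apply \eqref{eq:max} with $q=4r$ to these at most $9^r\exp(r)$ vectors.
\end{proof}

\subsection{Many Rounds.}
The next lemma says that the estimate changes little over a short stretch of rounds, whatever is selected. A \emph{chain} of length $\ell$ is a sequence of states $0=v^0,v^1,\dots,v^\ell$ in which $v^t$ arises from $v^{t-1}$ by setting one new coordinate $j_t\in S$ to $\pm1$.

\begin{lemma}\label{lem:stab}
If $k=o(n)$, then
\begin{equation}\label{eq:stab1}
\EE\max_{\substack{T\subset T'\subset S\\ |T'\setminus T|\le k/L}}\big\|(b^{\theta_{T'}}-b^{\theta_T})_{S^c}\big\|\le C\sqrt{\rho k}\,\Big(\frac1{\sqrt L}+\sqrt{\frac kn}\Big).
\end{equation}
If $2\le\ell\le k$ and $\ell\log D=o(n)$, with no condition on $k/n$, then
\begin{align}
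\EE\max_{\rm chains}\ \max_{t\le\ell}\big\|(b^{v^t}-b^0)_{S^c}\big\|&\le C\sqrt{\rho\,\ell\log D},\label{eq:stab2}\\
\EE\max_{\rm chains}\ \frac1\ell\sum_{t=1}^\ell\big|b^{v^{t-1}}_{j_t}-b^0_{j_t}\big|&\le C\rho\sqrt{\ell/n}\,\log^2D,\label{eq:stab3}
\end{align}
where the outer maxima run over all chains of length $\ell$.
\end{lemma}

\begin{proof}
By the triangle inequality it suffices to prove each bound for a single set $A$.

Since $b_A=P\theta+X_A^+\omega_A$, we have $(\theta-b_A)_T=Q_{TT}\theta_T-E_{T,S\setminus T}\theta_{S\setminus T}-(X_A^+\omega_A)_T$. Thus, for all $T\subset S$,
$$\big\|(Q_{TT})^{-1}(\theta-b_A)_T-\theta_T\big\|\le W\zeta,\qquad \zeta:=\sqrt k\,\|E_{SS}\|+\|(X_A^+\omega_A)_S\|.$$
By \eqref{eq:minors} and \eqref{eq:fix}, the maximum in \eqref{eq:stab1} is at most $(\rho+\|E_{SS}\|)^{1/2}(\sqrt{k/L}+2W\zeta)$. Lemma \ref{lem:fix} with $r=k$ gives $[\|E_{SS}\|]_4\le C\rho\sqrt{k/n}$. Rotation invariance and Lemma \ref{lem:pair} give
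$$\EE\|(X_A^+\omega_A)_S\|^2=\frac kD\cdot\frac{\sigma^2n}{D-n-1}\le\frac{C\rho^2k}n.$$
So $[\zeta]_2\le Ck/\sqrt n$, and H\"older's inequality proves \eqref{eq:stab1}.

Now fix a chain. Let $T_t=\{j_1,\dots,j_t\}$ and $T=T_\ell$, and identify $\RR^T$ with $\RR^\ell$ in this order. Put
$$d=(v^\ell-b_A)_T,\qquad x^t=(Q_{T_tT_t})^{-1}d_{T_t}\in\RR^\ell,\qquad x^0=0.$$
Then $\|d\|\le\sqrt\ell\,(1+\|b_A\|_\infty)$. By \eqref{eq:minors} and \eqref{eq:fix},
\begin{equation}\label{eq:path2}
\|(b_A^{v^t}-b_A)_{S^c}\|\le(\rho+\|E_{TT}\|)^{1/2}\,W\sqrt\ell\,(1+\|b_A\|_\infty).
\end{equation}
Since the $t$-th entry of $x^{t-1}$ is zero, \eqref{eq:fix} also gives
$$\Delta_t:=(b_A^{v^{t-1}}-b_A)_{j_t}=-(E_{TT}x^{t-1})_t.$$

We bound $\Delta$ by the dyadic argument of Rademacher and Menshov. The first $t$ entries of $Q_{TT}(x^\ell-x^t)$ vanish. So, in the inner product defined by $Q_{TT}$, the vector $x^t$ is the orthogonal projection of $x^\ell$ onto the span of the first $t$ coordinates. The increments $x^I=x^{t'}-x^t$ over disjoint intervals $I=(t,t']$ are orthogonal in this inner product. For any disjoint collection of intervals, it follows that
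$$\sum_I\|x^I\|^2\le W\sum_I(x^I)^TQ_{TT}x^I\le W\,d^T(Q_{TT})^{-1}d\le W^2\|d\|^2.$$
The binary expansion of $t-1$ splits $(0,t-1]$ into dyadic intervals, with at most one of each length $2^h$, $0\le h<\lceil\log_2\ell\rceil$. Accordingly $\Delta=\sum_h\Delta^{(h)}$, where $\Delta^{(h)}_t$ is either $0$ or $-(E_{TT}x^I)_t$ for one dyadic interval $I$ of length $2^h$. Dyadic intervals of equal length are disjoint, so
$$\|\Delta^{(h)}\|^2\le\sum_{|I|=2^h}\|E_{TT}x^I\|^2\le\|E_{TT}\|^2W^2\|d\|^2.$$
Therefore
\begin{equation}\label{eq:path3}
\frac1\ell\sum_{t=1}^\ell|\Delta_t|\le\frac{\|\Delta\|}{\sqrt\ell}\le\lceil\log_2\ell\rceil\,\|E_{TT}\|\,W\,(1+\|b_A\|_\infty).
\end{equation}
The right-hand sides of \eqref{eq:path2} and \eqref{eq:path3} depend on the chain only through $T$, and there are at most $D^\ell$ such sets. Lemma \ref{lem:fix} with $r=\ell\log D$ and H\"older's inequality give \eqref{eq:stab2} and \eqref{eq:stab3}.
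\end{proof}

From here on, $v^t$ and $j_t$ denote the states and selections of the $\emptyset$-run, and $f_t=(b^{v^t})_{S^c}$.

\subsection{Success.}

\begin{proof}[Proof of Theorem \ref{thm:peel}(a)]
The assumption $\Lambda\le1-\varepsilon$ implies $k\log D\le Cn$, so $k=o(n)$. Fix $\eta>0$ with $(1+\eta)^2(1-\varepsilon)\le1-2\eta$.

\emph{Step 1: all correct states at once.} Let $T\subsetneq S$ and $r=k-|T|$. Then $b^{\theta_T}$ is the RAWLS estimator of $\theta_{S\setminus T}$ in dimension $D-|T|$. This problem satisfies \eqref{H} with $\delta/2$ in place of $\delta$. We mark its parameters by a subscript $T$. Since $k=o(D)$ and $\sigma$ is fixed, uniformly in $T$,
$$\rho_T=(1+o(1))\rho,\qquad \tau_T\le(1+o(1))\tau,\qquad \tau_T\le C\sqrt{r/n}.$$
Apply Lemma \ref{lem:conc} with $q=2k$, and \eqref{eq:max} over the at most $2^k$ sets $T$. This shows that
$$\max_T\frac{|\Gamma_T|}{\sqrt r}\qquad\text{and}\qquad\max_T\Big|\frac{R_T}{\tau_T\sqrt{D-|T|}}-1\Big|$$
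are both $O_P(\sqrt{k/n})=o_P(1)$. So there is an event $\mathcal G$, of probability tending to $1$, on which every $T\subsetneq S$ satisfies
\begin{equation}\label{eq:good}
\frac1r\sum_{j\in S\setminus T}\theta_jb_j^{\theta_T}\ge(1-\eta)\rho,\qquad
\operatorname{dist}\big(b^{\theta_T},\RR\,\theta_{S\setminus T}\big)\le R_*:=(1+\eta)\rho\tau\sqrt{D-k}.
\end{equation}
If $U\subset S\setminus T$, then $H_U$ is orthogonal to $\theta_{S\setminus T}$. On $\mathcal G$, the projection of $b^{\theta_T}$ onto $H_U$ therefore has norm at most $R_*$.

\emph{Step 2: the signs are right.} Let $\lambda=(1-\eta)/((1+\eta)^2\tau^2)$ and $0\le t\le k-2$. For distinct $i,j\in S$, let $b$ be the estimate after $t$ rounds of the $\{i,j\}$-run. Set
$$Y_{t,i,j}=\exp\big(\lambda(\theta_ib_i-\theta_jb_j)/\rho\big)$$
if the projection of $b$ onto $H_{\{i,j\}}$ has norm at most $R_*$, and $Y_{t,i,j}=0$ otherwise. Put $Y_{t,j,j}=1$. The difference $\theta_ib_i-\theta_jb_j$ is the inner product of $b$ with a vector of length $\sqrt2$ in $H_{\{i,j\}}$, a space of dimension $D-k+1$. By Lemma \ref{lem:sym} and \eqref{eq:mgf},
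$$\EE\,Y_{t,i,j}\le\exp\big(\lambda^2(1+\eta)^2\tau^2\big)\qquad\text{for all }i,j\in S.$$

Suppose that $\mathcal G$ holds and that the $\emptyset$-run records its first wrong sign in round $t+1$, at the index $j$. Then $v^t=\theta_T$ for a set $T$ of size $t$. By \eqref{eq:good}, the $r=k-t$ numbers $a_i=\theta_ib_i^{\theta_T}/\rho$, $i\in S\setminus T$, have mean at least $1-\eta$. The number $a_j$ is the largest in absolute value and is not positive. So $a_j\le-(1-\eta)$, and $r\ge2$.

For $i\in S\setminus T$ with $i\ne j$, neither $i$ nor $j$ was selected in the first $t$ rounds. The $\{i,j\}$-run thus agrees with the $\emptyset$-run up to that time, and $Y_{t,i,j}=\exp(\lambda(a_i-a_j))$. Jensen's inequality gives
$$\sum_{i',j'\in S}Y_{t,i',j'}\ge\sum_{i\in S\setminus T}\exp\big(\lambda(a_i-a_j)\big)\ge r\exp\big(2\lambda(1-\eta)\big).$$
By Markov's inequality, this has probability at most
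$$\frac{k^2}r\exp\Big(-\frac{(1-\eta)^2}{(1+\eta)^2\tau^2}\Big)\le\frac{k^2}r\,D^{-2(1+\eta)^2}.$$
The sum over $r\le k$ tends to $0$. Hence there is an event $\mathcal G'\subset\mathcal G$, of probability tending to $1$, on which every sign recorded by the $\emptyset$-run is right.

\emph{Step 3: the entries off $S$ stay small.} Call $t\in\{0,\dots,k-1\}$ a checkpoint if it is a multiple of $\lceil k/L\rceil$. There are at most $L+1$ checkpoints. Apply \eqref{eq:cap} to each, with $s=(1+\eta)\sqrt{2\log D}$. The total failure probability is at most $2(L+1)D^{1-(1+\eta)^2}=o(1)$. On $\mathcal G'$ we have $\|f_t\|\le R_*$. So, with probability tending to $1$,
$$\|f_t\|_\infty\le(1+\eta)^2\Lambda\rho\le(1-2\eta)\rho\qquad\text{at every checkpoint.}$$
For any other $t<k$, let $t'$ be the preceding checkpoint, so that $t-t'\le k/L$. Apply \eqref{eq:cap} to all the differences $f_t-f_{t'}$, with $s=3\sqrt{\log D}$. The total failure probability is at most $2kD^{-7/2}$. On $\mathcal G'$ their Euclidean norms are controlled by \eqref{eq:stab1}. Since $\sqrt{\rho/D}=\rho/\sqrt n$,
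$$\max_t\|f_t-f_{t'}\|_\infty=O_P\bigg(\rho\sqrt{\frac{k\log D}n}\Big(\frac1{\sqrt L}+\sqrt{\frac kn}\Big)\bigg)=o_P(\rho).$$
Thus, with probability tending to $1$, $\|f_t\|_\infty<(1-\eta)\rho$ for all $t<k$. By \eqref{eq:good}, in each round some remaining entry on $S$ has absolute value at least $(1-\eta)\rho$. The actual algorithm therefore coincides with the $\emptyset$-run and outputs $\theta$.
\end{proof}

\subsection{Failure.}

\begin{proof}[Proof of Theorem \ref{thm:peel}(b)]
By Theorem \ref{thm:main}(b),
\begin{equation}\label{eq:start}
b^0/\rho=\big(1+\tau\gamma/\sqrt k\big)\theta+\tau(1+\beta)Z,\qquad \beta=o_P(1),\quad\gamma=O_P(1).
\end{equation}
By passing to subsequences, we may treat two cases separately.

\emph{Case 1: $n<k/L$.} Here $k\ge L$ and $\tau^2\ge cL$. So $b^0$ is a positive multiple of $Z+\alpha\theta$ with $\alpha=O_P(L^{-1/2})$. Choose $s$ with $\PP(|Z_1|>s)=(kD)^{-1/2}$, and note that $s\le\sqrt{2\log D}$. Then $\max_{j\in S}|Z_j|\le s$ with probability at least $1-\sqrt{k/D}$.

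Let $h=(\log D)^{-1/2}$. The Gaussian hazard rate at $x\ge0$ is at most $x+1$, so $\PP(|Z_1|>s+h)\ge c(kD)^{-1/2}$. Since $(D-k)(kD)^{-1/2}\to\infty$, we have $\max_{j\notin S}|Z_j|>s+h$ with probability tending to $1$. As $\alpha=o_P(h)$, the very first index selected lies outside $S$ with probability tending to $1$.

\emph{Case 2: $n\ge k/L$.} Let $\ell=\lceil k/L^2\rceil$. We claim that
\begin{equation}\label{eq:early}
\max_{t<\ell}\|f_t-f_0\|_\infty=o_P(\rho\tau),\qquad \frac1\ell\sum_{t=1}^\ell\big|b^{v^{t-1}}_{j_t}-b^0_{j_t}\big|=o_P(\rho\tau).
\end{equation}
If $\ell=1$, both quantities vanish. Otherwise $\ell\le2k/L^2$, so $\ell\log D=o(n)$ and $\sqrt{\ell/n}\le C\tau/L$. By \eqref{eq:stab2} and \eqref{eq:cap} with $s=3\sqrt{\log D}$, the first quantity is $O_P(\rho\tau L^{-1}\log D)$. By \eqref{eq:stab3}, the second is $O_P(\rho\tau L^{-1}\log^2D)$. This proves \eqref{eq:early}.

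The average $\frac1\ell\sum_{t\le\ell}|Z_{j_t}|$ is at most the maximum of $2^\ell\binom k\ell$ centered Gaussians of variance $1/\ell$. Its expectation is therefore at most
$$\sqrt{\frac2\ell\log\Big(2^\ell\binom k\ell\Big)}\le\sqrt{2\log(6L^2)}=o\big(\sqrt{\log D}\big).$$
On the other hand, $\max_{j\notin S}|Z_j|=(1+o_P(1))\sqrt{2\log D}$. Combining these facts with \eqref{eq:start} and \eqref{eq:early}, we get
$$\frac1\ell\sum_{t=1}^\ell\frac{|b^{v^{t-1}}_{j_t}|}\rho\le1+o_P(\Lambda),\qquad \min_{t<\ell}\frac{\|f_t\|_\infty}\rho\ge\Lambda-o_P(\Lambda).$$
Since $\Lambda\ge1+\varepsilon$, with probability tending to $1$ there is a round $t\le\ell$ with $|b^{v^{t-1}}_{j_t}|<\|f_{t-1}\|_\infty$. In that round an entry off $S$ beats every remaining entry on $S$. The actual algorithm therefore selects an index outside $S$ in round $t$, unless it has already done so.
\end{proof}

\end{document}
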